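# SAMPLE BOUNDS FOR BILINEAR DICTIONARY UPDATE: A CORRECTION WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary update seeks a dictionary and its sparse coefficients when the sparsity pattern is given. For square invertible dictionaries and Bernoulli-Gaussian coefficients, the main theorem of Yu, Dai, Cvetkovic and Zhu asserts that two explicit sample sizes are necessary for unique recovery. We show that this theorem is false as stated, so it cannot be proved at full strength. We replace it with weaker necessary bounds, which follow in a few lines from a rank criterion, independence and Markov's inequality. For a fixed failure probability and growing dimension, the larger of the new bounds is asymptotically exact at every sparsity level. The original sample sizes turn out to be sufficient, up to a large absolute factor in the failure probability.

**Index Terms**— Dictionary update, identifiability, sample complexity, sparse random matrices

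## 1. INTRODUCTION

Dictionary learning factors a matrix of training samples as $Y=DX$ with $X$ sparse. Algorithms such as K-SVD [1] and SimCO [2] repeatedly estimate the support of $X$ and then update both factors on that support. It is therefore natural to ask how many samples make the update unique when the support is correct.

For an unknown support, uniqueness was studied by Spielman, Wang and Wright [3] in a random model, and by Cohen and Gillis [4] in a deterministic one. For a known support, Yu et al. [5] reduced the update to a linear system. Their main result, Theorem 2, is printed without proof. It says that recovery with probability $1-\varepsilon$ requires $n\ge\max(n_1,n_2)$ samples, with $n_1,n_2$ as in (2) below.

The closest earlier work is their journal paper [6], which makes a different statement. Its Proposition 3 says that essentially the same sample sizes make certain necessary conditions likely to hold. The authors observe that this bounds the recovery probability neither from above nor from below.

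This paper makes three contributions, all for noiseless data, square invertible dictionaries and Bernoulli-Gaussian coefficients.

1. We disprove [5, Theorem 2] and give a short proof of a corrected version (Section 3).
2. We show that $\max(n_1,n_2)$ samples give failure probability $O(\varepsilon)$ (Section 4.2).
3. For fixed $\varepsilon$ and growing dimension, we show that the corrected version is sharp to first order (Section 4.3).

Section 3 does not depend on Section 4.

Several ingredients are borrowed. The rank criterion, and the two consequences of it that we use, appear in [6, Proposition 2] and its proof. Such criteria are classical in factor analysis [7]. The coupon-collector obstruction for very sparse coefficients is noted in [3]. Lemma 2 is Odlyzko's subspace argument [8], and Lemma 3 adapts the count of minimal obstructions to a random matching; see [9] and [10, Section 4.1].

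## 2. THE BILINEAR DICTIONARY UPDATE PROBLEM

Let $m\ge2$ and $Y=D_0X_0$, where $D_0\in\mathbb R^{m\times m}$ is invertible and $X_0\in\mathbb R^{m\times n}$ has support $\Omega$. The problem is to

$$\text{find } D,X \text{ such that } Y=DX \text{ and } X \text{ vanishes outside }\Omega. \tag{1}$$

**Definition 1** (Unique Recovery). Recovery is *unique* if every solution of (1) has the form $(D_0\Sigma,\Sigma^{-1}X_0)$ with $\Sigma$ diagonal and invertible.

**Definition 2** (Random Model). A matrix is $BG(\theta)$ if its entries are independent, each being standard Gaussian with probability $\theta$ and zero otherwise.

Throughout, $X_0$ is $BG(\theta)$ with $\theta=k/m\in(0,1)$, and $\varepsilon\in(0,1)$. Logarithms are natural, and

$$d=m-1,\qquad q=1-\theta,\qquad r=1-\theta q .$$

Let $F(n)$ be the probability that recovery is not unique. In this notation, [5, Theorem 2] claims that $F(n)\le\varepsilon$ implies $n\ge\max(n_1,n_2)$, where

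$$n_1=\frac{b+\sqrt{b^2-4d^2}}{2q},\quad b=2d+\frac{\log(m/\varepsilon)}{2q},\qquad n_2=\frac{\log(2md/\varepsilon)}{\log(1/r)}. \tag{2}$$

Let $Z_i$ be the set of columns in which row $i$ of $X_0$ is zero. Let $G_i$ be the $d\times|Z_i|$ submatrix formed by those columns and all rows except row $i$.

**Lemma 1** (Rank Criterion). *Recovery is unique if and only if every $G_i$ has rank $d$.*

*Proof.* If $G_i$ has smaller rank, some $v\ne0$ with $v_i=0$ is orthogonal to the columns of $X_0$ in $Z_i$. Then $M=I+e_iv^T$ is invertible and not diagonal, and $(D_0M^{-1},MX_0)$ solves (1).

Conversely, suppose that every $G_i$ has rank $d$. The columns in $Z_i$ span $e_i^\perp$ for each $i$, so $X_0$ and $Y$ have rank $m$. Any solution therefore has $D$ invertible and $X=MX_0$, with $M=D^{-1}D_0$. Row $i$ of $M$ annihilates $e_i^\perp$, so $M$ is diagonal. ∎

*Remark 1.* The linear formulation in [5] solves $HY=X$ on the support $\Omega$, with every row of $H$ summing to one. Row $i$ of $HD_0$ then ranges over the vectors orthogonal to the columns in $Z_i$, subject to one affine equation. Hence the rank criterion is also necessary for that formulation to succeed. It is sufficient whenever no row of $D_0^{-1}$ sums to zero, as for $D_0=I$ and almost every Gaussian $D_0$. Our counterexamples and necessary bounds thus apply to both formulations.

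## 3. NECESSARY BOUNDS FOR EXACT RECOVERY

Fix $i\ne i'$. A column is zero in row $i$ and nonzero in row $i'$ with probability $\theta q$. Therefore

$$\Pr(\text{row } i' \text{ of } X_0\text{ vanishes on } Z_i)=r^n. \tag{3}$$

**Proposition 1.** *Theorem 2 of [5] is false.*

*Proof.* Take $m=2$, $k=1$, $\varepsilon=0.01$ and $n=19$. Each $G_i$ is a single row, so Lemma 1 and (3) give

$$F(19)\le2(3/4)^{19}<0.0085<\varepsilon.$$

However, $n_2=\log400/\log(4/3)>20$. ∎

The following statement keeps the hypotheses of [5, Theorem 2] and corrects its conclusion.

**Theorem 1** (Corrected Necessary Bounds). *If $F(n)\le\varepsilon$, then $n\ge\max(\nu_1,\nu_2)$, where*

$$\nu_1=(1-\varepsilon)^{1/m}\,\frac{m-1}{1-\theta},\qquad 
\nu_2=\frac{\log\left(\lfloor m/2\rfloor\big/\log\frac1{1-\varepsilon}\right)}{\log(1/r)}.$$

*Proof.* By Lemma 1, unique recovery requires every $G_i$ to have at least $d$ columns and no zero row.

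The column counts $|Z_i|$ are independent and identically distributed with mean $nq$. By Markov's inequality,

$$1-\varepsilon\le\Pr(|Z_1|\ge d)^m\le(nq/d)^m,$$

which gives $n\ge\nu_1$.

The events (3) for the disjoint pairs of rows $(1,2),(3,4),\dots$ are independent, and each prevents unique recovery. Hence

$$1-\varepsilon\le(1-r^n)^{\lfloor m/2\rfloor}\le\exp(-\lfloor m/2\rfloor r^n),$$

which gives $n\ge\nu_2$. ∎

In the proportional regime, this recovers the original claim to first order.

**Corollary 1** (Asymptotic Necessary Bound). *Fix $\varepsilon$, and let $m\to\infty$ with $k/m\to\bar k\in(0,1)$. If $F(n)\le\varepsilon$, then*

$$n\ge(1-o(1))\max(n_1,n_2)\quad\text{and}\quad\liminf\frac nm\ge\frac1{1-\bar k}.$$

*Proof.* The formulas give $\nu_1\sim n_1\sim m/(1-\bar k)$ and $n_2=O(\log m)$. ∎

## 4. SUFFICIENT BOUNDS FOR EXACT RECOVERY

This section determines what $n_1$ and $n_2$ do guarantee, and then proves that Theorem 1 is asymptotically sharp.

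Let $h(N)$ be the probability that a $d\times N$ $BG(\theta)$ matrix has rank less than $d$. Given row $i$ of $X_0$, the matrix $G_i$ is $BG(\theta)$. Thus, for $N\sim\mathrm{Bin}(n,q)$,

$$F(n)\le m\,\mathbb E\,h(N),\qquad \mathbb E\,q^N=(\theta+q^2)^n=r^n. \tag{4}$$

We use the inequalities of Hoeffding [11] and Chernoff [10, Theorem 2.1]. For $t\ge0$, they state that $\Pr(N\le nq-t)$ is at most $e^{-2t^2/n}$ and at most $e^{-t^2/(2nq)}$, respectively.

The number $n_1$ is the larger root of $2(nq-d)^2=n\log(m/\varepsilon)$, and $n_1q\ge d$. Hoeffding's inequality and the definition of $n_2$ give

$$n\ge n_1\ \Rightarrow\ m\Pr(N<d)\le\varepsilon,\qquad
n\ge n_2\ \Rightarrow\ md\,r^n\le\varepsilon/2. \tag{5}$$

So these sample sizes make the two obstructions in the proof of Theorem 1 unlikely, which is the corresponding statement in [6, Proposition 3]. To obtain recovery, all other linear dependencies must be excluded as well.

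### 4.1. A Rough Bound

**Lemma 2.** *For every $N\ge0$, we have $h(N)\le\sum_{j=0}^{d-1}q^{N-j}$.*

*Proof.* If $N<d$, the last term is at least one. Otherwise, condition on the first $j<d$ rows and suppose that they are linearly independent. Some $j$ coordinates determine every vector in their span. Reveal these coordinates of row $j+1$. For that row to lie in the span, each of its other $N-j$ entries must take a prescribed value. This has probability at most $q^{N-j}$. Sum over $j$. ∎

**Theorem 2** (Rough Sufficient Bound). *If $n\ge\lceil n_1\rceil+\lceil n_2\rceil$, then $F(n)\le3\varepsilon/2$.*

*Proof.* Write $N=N'+N''$, counting the zeros in the first $\lceil n_1\rceil$ columns and in the remaining columns separately. If $N'\ge d$, Lemma 2 gives $h(N)\le dq^{N''}$. By (4) and (5),

$$F(n)\le m\Pr(N'<d)+md\,\mathbb E\,q^{N''}\le\varepsilon+\varepsilon/2.\qquad∎$$

*Remark 2.* Fix $\theta$, and take $\varepsilon=1/m$ and $n=\lceil n_1\rceil+\lceil n_2\rceil$. Then $F(n)\to0$ while $n/m\to1/(1-\theta)$. The strict inequality in [5, Corollary 1] must therefore be replaced by the weak one in our Corollary 1.

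### 4.2. A Fine Bound

A *circuit* of a matrix is a minimal linearly dependent set of rows.

**Lemma 3.** *Let $G$ be a $p\times N$ $BG(\theta)$ matrix with $p\le N$. Put $\lambda=N\log(1/q)$ and let $0\le a<p$. Almost surely, every circuit of $a+1$ rows vanishes outside some $a$ columns. The probability $\pi_a$ that a circuit of this size exists satisfies*

$$\pi_a\le p\,e^{-\lambda}\left(8\lambda^2q^{N-1-a}\right)^a. \tag{6}$$

*Proof.* A circuit of one row is a zero row, which settles $a=0$.

Let $S$ be a circuit of $a+1\ge2$ rows. It has rank $a$, and its dependency vector $v$ has no zero entry. Choose a set $B$ of $a$ columns such that $G_{S,B}$ has rank $a$. This block determines $v$ up to scale. Each column of the block is nonzero and orthogonal to $v$, so it has at least two nonzero entries.

Now fix $S$ and $B$. The probability that the block has these properties is at most

$$\left(\tbinom{a+1}2\theta^2\right)^a\le(a\theta)^{2a}.$$

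Condition on such a block. The other $N-a$ columns, restricted to $S$, are independent of it and must be orthogonal to $v$. Since $v$ has no zero entry, they almost surely do so only by vanishing on $S$. This proves the first assertion, and gives

$$\pi_a\le\binom p{a+1}\binom Na(a\theta)^{2a}q^{(a+1)(N-a)}.$$

The product of the binomial coefficients is at most $pN^{2a}/a!^2\le p(eN/a)^{2a}$. Finally, use $N\theta\le\lambda$, $e^2<8$ and $(a+1)(N-a)=N+a(N-1-a)$. ∎

**Theorem 3** (Fine Sufficient Bound). *Let $C_m=\max(8,e^{30}/d)$, so that $C_m\le e^{30}$. With $N\sim\mathrm{Bin}(n,q)$,*

$$F(n)\le m\Pr(N<d)+C_m\,md\,r^n. \tag{7}$$

*In particular, $n\ge\max(n_1,n_2)$ implies $F(n)\le(1+C_m/2)\varepsilon$.*

*Proof.* By (4) and (5), it suffices to prove $h(N)\le C_md\,e^{-\lambda}$ for each $N\ge d$. This is trivial when $\lambda<30$. Assume $\lambda\ge30$, so that $8\lambda^2e^{-\lambda/3}\le1/2$.

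Call a circuit *small* if it has at most $(N+1)/2$ rows. For $1\le a\le(N-1)/2$, we have $N-1-a\ge N/3$. Summing (6) shows that a $p\times N$ matrix has a small circuit with probability at most $2pe^{-\lambda}$. If $N\ge2d$, every circuit of a $d\times N$ matrix is small, and we are done.

If $d\le N<2d$, add independent rows to obtain an $N\times N$ $BG(\theta)$ matrix. A circuit of $s>(N+1)/2$ rows almost surely vanishes on $N-s+1$ columns. Those columns are supported on $N-s$ rows, so they are dependent. Thus singularity almost surely forces a small circuit in the matrix or its transpose. Hence $h(N)\le4Ne^{-\lambda}\le8de^{-\lambda}$. ∎

The constant has not been optimized. At practical dimensions, Theorem 2 is the useful guarantee.

### 4.3. Sharpness of the Corrected Bounds

Let $n^*$ be the least $n$ with $F(n)\le\varepsilon$.

**Theorem 4** (Asymptotic Threshold). *Fix $\varepsilon\in(0,1)$, and let $\theta=\theta(m)\in(0,1)$ be arbitrary. As $m\to\infty$,*

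$$n^*\sim\max(\nu_1,\nu_2)\sim n_0:=\max\left(\frac m{1-\theta},\frac{\log m}{\theta}\right).$$

*Proof.* If $n_0=m/q$, then $\nu_1\sim n_0$. Otherwise $\theta<(\log m)/m$, so $\log(1/r)\sim\theta$ and $\nu_2\sim n_0$. Theorem 1 therefore gives

$$n^*\ge\max(\nu_1,\nu_2)\ge(1-o(1))n_0.$$

It remains to fix $\eta\in(0,1/2]$ and show that $F(n)\to0$ for $n=\lceil(1+3\eta)n_0\rceil$. Below, $c>0$ depends only on $\eta$, and $m$ is large.

*Case 1: $\theta\ge m^{-1/2}$.* Since $nq\ge(1+3\eta)m$, Chernoff's inequality gives $\Pr(N<d)\le e^{-cm}$. Also $r^n\le e^{-\theta qn}\le e^{-\sqrt m}$. Apply (7).

*Case 2: $\theta<m^{-1/2}$.* Here $q\to1$. We first exclude zero rows in the $G_i$. Such a row comes either from a zero row of $X_0$, or from a nonzero row that vanishes on $Z_i$. Put $\mu=n\theta\ge(1+3\eta)\log m$. Using (3), $r-q=\theta^2$, $r\ge3/4$ and $n\ge m$, the total probability is at most

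$$mq^n+m^2(r^n-q^n)\le me^{-\mu}+m^2n\theta^2r^{n-1}\le me^{-\mu}+2m\mu^2e^{-q\mu}=o(1).$$

Next we exclude larger circuits. By Chernoff's inequality, $N=|Z_i|$ is at least $(1+2\eta)n_0$ except with probability $e^{-cm}$. Condition on such a value of $N$. Then $\lambda\ge(1+2\eta)\log m$ and $N-m\ge\eta N$. For $1\le a\le m-2$,

$$a(N-1-a)=N-2+(a-1)(N-2-a)\ge N-2+(a-1)\eta N.$$

Consequently, (6) gives

$$\sum_{a\ge1}\pi_a\le8m\lambda^2q^{-2}e^{-2\lambda}\sum_{a\ge1}\left(8\lambda^2e^{-\eta\lambda}\right)^{a-1}=o(1/m),$$

uniformly over these $N$. A union bound over $i$ and Lemma 1 finish the proof. ∎

**Corollary 2.** *Fix $\varepsilon$ and let $m\to\infty$. If $k$ is fixed, then $n_2/n^*\to2$. If $k=m-1$, then $n_1/n^*\to\infty$.*

*Proof.* For fixed $k$, we have $n_0\sim(m\log m)/k$ and $n_2\sim2(m\log m)/k$. For $k=m-1$, we have $n_0=m^2$, whereas $n_1\ge b/(2q)\ge m^2\log(m/\varepsilon)/4$. ∎

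Thus no absolute constant factor in the sample size can repair [5, Theorem 2] over its whole parameter range.

## 5. NUMERICAL EXAMPLES

Each bound in (2) also fails at $m=30$ and $\varepsilon=0.01$, the values used in [5, Fig. 1(b)]. The figures below come from evaluating proved inequalities.

For $k=1$, we have $1/q=1+1/d$. Lemma 2 and (4) give

$$F(n)\le md\left((1+1/d)^d-1\right)r^n\le(e-1)\,md\,r^n.$$

For $\theta\ge1/2$ and $N\ge d$, Lemma 2 gives $h(N)\le q^{N-d+1}/\theta\le2^{d-N}$. The bound $h(N)\le2^{d-N}$ is trivial for $N<d$. Hence

$$F(n)\le m\,2^d(1-q/2)^n.$$

**Table 1:** Sample sizes for $m=30$ and $\varepsilon=0.01$.

| $k$ | Necessary by Theorem 1 | Proved sufficient | Claimed necessary in [5] |
|---|---|---|---|
| 1 | $\nu_2\approx223.1$ | $n=365$, with $F<0.0097$ | $n_2\approx368.4$ |
| 25 | $\nu_1\approx173.9$ | $n=330$, with $F<0.0055$ | $n_1\approx420.0$ |

A gap remains between our necessary and sufficient bounds at this dimension, since the sharpness in Theorem 4 is only asymptotic.

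## 6. CONCLUSION

The necessary bounds of [5, Theorem 2] do not hold as printed. Under the same hypotheses, two short independence arguments give valid replacements, whose maximum is asymptotically exact at every sparsity level when the failure probability is fixed. The original expressions remain useful as sufficient sample sizes.
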